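\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter
\title{Thresholding Classifiers for F1 from a Single Positive Example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much of the best achievable F1 score can be secured when a threshold is tuned on $n$ labeled examples and the label has base rate $b$. Suppose only that examples with higher scores are at least as likely to be positive. Then one positive example yields half of the optimal F1 score in expectation, however rare the label: read examples until a positive appears, and put the threshold at the highest score that came before it. No procedure improves on one half by a constant until $n$ reaches order $1/b^2$. More precisely, the minimax fraction of F1 that is lost is $1/(2+\Theta(b\sqrt n))$. The usual procedure, which maximizes F1 on the sample, retains a fraction only $O(b\sqrt n)$ in the worst case. With no assumption on the scores, the optimal fraction is $(1+o(1))/\ln(1/(nb^2))$ as $nb^2\to0$. With $m$ labels that each satisfy the assumption, it tends to $1/2$ for macro F1 and to $1/(m+1)$ for micro F1.
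\end{abstract}

\noindent\textbf{Keywords:} F1 score, threshold tuning, rare labels, winner's curse, multilabel classification

\section{Introduction}

Most classifiers output a score, and a threshold turns the score into a decision. When the positive class is rare, the decisions are commonly judged by F1. There are two standard ways to set the threshold. If the scores are calibrated probabilities, the best threshold is half of the best achievable F1 \cite{zhao,lipton}. Otherwise the threshold is tuned on labeled examples, usually by maximizing F1 on the sample.

Lipton, Elkan and Narayanaswamy \cite{lipton} pointed out that tuning suffers from a winner's curse. For an uninformative classifier and a label of base rate $b$, they argued that the sample maximizer often picks far too high a threshold unless there are about $1/b^2$ examples. At $b=10^{-4}$ this is $10^8$ examples, ten thousand of them positive. A rare label in practice comes with a handful of positives. Their observation leaves open whether the fault lies with the maximizer or with the data, and what can be achieved with so few positives.

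In this paper we answer both questions. We measure a procedure by the fraction of the optimal F1 that it retains. An additive guarantee would say little here, because the optimal F1 of a rare label can be smaller than the error term.

Call a classifier monotone if higher scores are at least as likely to be positive. Every increasing distortion of a calibrated score has this property. We show that, for every monotone classifier, a rule that stops at the first positive example retains half of the optimal F1 (Theorem~\ref{th:half}). The rule needs no calibration, no unlabeled data and no knowledge of the base rate.

In the worst case, further positives add almost nothing until there are on the order of $1/b$ of them. For $b\le1/16$ and $n\ge4/b$, the best fraction that can be guaranteed from $n$ examples is
\begin{equation}\label{eq:main}
1-\frac{1}{2+\Theta(b\sqrt n)},
\end{equation}
with universal constants (Corollary~\ref{cor:main}). So the cost of tuning jumps from order $1/b$ to order $1/b^2$ at exactly one half. Below $1/b^2$ examples the sample maximizer does much worse than (\ref{eq:main}), and can retain a vanishing fraction (Theorem~\ref{th:curse}). In this range, losing half of F1 is unavoidable, and the rest of the winner's curse can be removed.

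We also find the asymptotically exact optimal fraction for scores that need not be monotone (Theorem~\ref{th:any}), and for macro and micro F1 (Section~\ref{sec:multi}).

\section{Definitions of Metrics and Tuning Procedures}

An example has a real score $S$ and a label $Y\in\{0,1\}$. Examples are independent and identically distributed, with base rate $b=\Pr(Y=1)\in(0,1)$. Ties are broken at random, so we take $S$ to have no atoms. The classifier is \emph{monotone} if $\Pr(Y=1\mid S=s)$ is nondecreasing in $s$.

A threshold $\tau\in[-\infty,\infty]$ predicts positive when $S>\tau$. The entries $tp$, $fp$, $fn$, $tn$ of its confusion matrix are population probabilities. Its F1 score and Jaccard index are
\[
F=\frac{2tp}{2tp+fp+fn},\qquad J=\frac{tp}{b+fp}.
\]
Write $F^*$ and $J^*$ for their maxima over thresholds.

A \emph{procedure} reads examples one at a time, stops, and outputs a threshold $\hat\tau$. It may randomize. It \emph{uses $n$ examples} if the expected number read is at most $n$ whenever the base rate is $b$. It \emph{retains} the fraction $\E F(\hat\tau)/F^*$. Define
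\[
\rho(n,b)=\sup_{\text{procedures using $n$ examples}}\ \
\inf_{\text{monotone, base rate $b$}}\ \frac{\E F(\hat\tau)}{F^*},
\]
and define $\rho_{\rm any}(n,b)$ in the same way without requiring monotonicity.

A \emph{run} consists of the examples up to and including the next positive. Runs are independent and have mean length $1/b$, so reading $k$ runs uses $k/b$ examples. This is inverse sampling \cite{haldane}. Our procedures are given only $k$, and they use the scores only through their order. Our minimax impossibility results hold even for procedures that know $b$ and the distribution of $S$.

\subsection{Basic Properties of Thresholds}

We have $F=2J/(1+J)$. Hence $F$ and $J$ have the same maximizers, and
\begin{equation}\label{eq:FJ}
\frac{J}{J^*}\le\frac{F}{F^*}\le(1+J^*)\frac{J}{J^*}.
\end{equation}
It therefore suffices to prove guarantees for $J$. Predicting all examples positive gives $J=b$, so $F^*\ge J^*\ge b$.

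The \emph{depth} of a threshold or score is $z=fp/b\in[0,(1-b)/b]$. Let $R(z)$ be the recall of the lowest threshold of depth $z$. That threshold has $J=R(z)/(1+z)$, and no other threshold of the same depth does better. The score of a random negative is almost surely the lowest threshold of its depth, because the countably many intervals on which $fp$ is constant carry no negative mass.

The function $R$ is nondecreasing. For a monotone classifier it is also concave. Indeed, by the Neyman--Pearson lemma, $R(z)$ is then the largest recall among all randomized decision rules with $fp\le bz$, and such rules can be mixed.

It is convenient to change variables to $x=z/(1+z)=fp/(b+fp)$. Put
\[
f(x)=\frac{1-x}{J^*}\,R\Big(\frac{x}{1-x}\Big)\quad(0\le x\le1-b),
\qquad f(x)=\frac{b}{J^*}\quad(1-b<x\le1).
\]
Thus $f$ is $J/J^*$, where $x>1-b$ stands for predicting all positive. Let $z^*$ be an optimal depth and let $w=z^*/(1+z^*)$, so that $f(w)=1$.

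\subsection{Multilabel Measures}

With $m$ labels, each label has its own score and its own threshold. Macro F1 is the mean of the $m$ F1 scores. Micro F1 is the F1 score of the sum of the $m$ confusion matrices. In both cases the optimum is taken over all vectors of thresholds.

\section{Prior Work}

The closest work is \cite{lipton}, which identifies the scale $1/b^2$ for one procedure and one classifier. Overfitting of tuned thresholds is also well known in text categorization. Yang \cite{yang} compares tuning with fallback heuristics and with the proportional cut, which predicts a label about as often as it occurs. Fan and Lin \cite{fan} study such heuristics experimentally. Lin and Lin \cite{lin} explain the overfitting for infrequent labels and propose a smoothed F-measure. Our rule for one positive can be seen as a randomized proportional cut. To our knowledge, no earlier work determines the fraction of the optimal F1 that tuning can guarantee.

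Consistency of F1 maximization and of threshold tuning is proved in \cite{ye,koyejo,narasimhan}. Chzhen \cite{chzhen} obtains nonparametric minimax rates when the base rate is bounded below. Further finite-sample bounds appear in \cite{singh} and, most recently, in \cite{dellavecchia,kotlowski}. These bounds are additive. For F1 they deteriorate as $b\to0$ or rely on accurate probability estimates, so they guarantee no fixed fraction of $F^*$ from a bounded number of positives.

Several of our tools come from other areas. Dhangwatnotai, Roughgarden and Yan \cite{dry}, building on \cite{bulow}, show that a price set from one sample earns half of the optimal revenue for regular distributions. Their proof places a triangle under a concave curve, and Theorem~\ref{th:half} uses the same geometry after the change of variables above. In pricing, one half can be beaten even with one sample \cite{fu}, whereas for F1 it cannot be beaten with any fixed number of positives. The guarded maximizer in Lemma~\ref{lem:erm} also has a counterpart in \cite{dry}. Lemma~\ref{lem:run}(a) is a form of the min-hash identity \cite{broder}, and randomizing over scales, as in Theorem~\ref{th:any}, is standard in online search \cite{elyaniv}.

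\section{Optimal Threshold Tuning for F1 Maximization}

In this section we first treat a single positive example. We then give a procedure for $k$ positives and show that it is optimal.

Let $T_p$ be the $p$th highest score among the negatives of a run, with $T_p=-\infty$ if the run has fewer than $p$ negatives. We begin with a lemma that holds for every classifier.

\begin{lemma}\label{lem:run}
(a) A fixed threshold classifies every example of a run correctly with probability $J$.
(b) For every bounded measurable $\psi$,
\[
\E\,\psi\big(J(T_p)/J^*\big)=\int_0^1\psi(f(x))\,p\,x^{p-1}dx .
\]
\end{lemma}
\begin{proof}
The probability in (a) is $\sum_{i\ge0}(tn)^i\,tp=tp/(1-tn)=J$.

For (b), fix a depth $z$ and look only at the positives and at the negatives of depth at most $z$. Each such example is negative with probability $x=z/(1+z)$. The threshold $T_p$ is finite and has depth at most $z$ exactly when the first $p$ of these examples are negative, which has probability $x^p$. The remaining probability $1-(1-b)^p$ belongs to $T_p=-\infty$. \qed
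\end{proof}

\begin{lemma}\label{lem:tent}
For every classifier, $f(x)\ge(1-x)/(1-w)$ when $x\ge w$. For a monotone classifier, $f$ is concave on $[0,1-b]$, and on $[0,1]$
\[
f(x)\ge\Lambda(x):=\min\Big\{\frac xw,\ \frac{1-x}{1-w}\Big\},
\]
where the first term is omitted if $w=0$.
\end{lemma}
\begin{proof}
We have $J^*=(1-w)R(z^*)$. For $w\le x\le1-b$ use $R(z)\ge R(z^*)$. For $x>1-b$ use $b\ge(1-x)R(z^*)$. If the classifier is monotone, $R$ is concave and nonnegative. So $R(z)\ge(z/z^*)R(z^*)$ for $z<z^*$, which says that $f(x)\ge x/w$. Finally, $(1-x)R(x/(1-x))$ is the perspective of a concave function restricted to a line, and is therefore concave. \qed
\end{proof}

The following theorem concerns the rule that reads one run and outputs $T_1$, the highest score seen before the first positive.

\begin{theorem}\label{th:half}
For every monotone classifier and every base rate, $\E F(T_1)\ge F^*/2$.
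\end{theorem}
Note that the rule ignores the score of the positive example, and may well misclassify it. The positive serves only to end the run.

\begin{proof}
The graph of $\Lambda$ is a triangle with base one and height one. By (\ref{eq:FJ}) and the two lemmas,
$\E F(T_1)/F^*\ge\int_0^1f\ge\int_0^1\Lambda=1/2$. \qed
\end{proof}

A sample of fixed size $n$ contains a complete run except with probability at most $e^{-nb}$, so on such a sample the rule retains at least $1/2-e^{-nb}$. The rule also avoids the heavy overprediction of rare labels reported in \cite{lipton}. By the proof of Lemma~\ref{lem:run}, for any classifier, $T_1$ has $fp>Kb$ with probability at most $1/(1+K)$.

\subsection{Using More Positive Examples}

The sample maximizer works well once $\ell J^*$ is large, where $\ell$ is the number of runs. The next lemma is a relative deviation bound of a familiar kind, which we prove in the form needed for runs.

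\begin{lemma}\label{lem:erm}
Consider any classifier and a sample of $\ell$ runs.
(a) A threshold $\hat\tau$ that maximizes F1 on the sample satisfies $\E J(\hat\tau)/J^*\ge1-14/\sqrt{\ell J^*}$.
(b) If $\ell R(z^*)\ge64$, a maximizer among the thresholds with at least $32$ true positives in the sample satisfies $\E J(\hat\tau)/J^*\ge1/18$.
\end{lemma}
\begin{proof}
A threshold of recall $r$ and depth $z$ has $\ell G(r)$ true positives and $N(z)$ false positives in the sample. Here $G$ is the empirical distribution function of $\ell$ uniform variables, and $N(z)$ counts the negatives of depth at most $z$. At sample points these may be replaced by left limits, which does not affect the suprema below. With $M(z)=(\ell+N(z))/(\ell(1+z))$, the sample Jaccard index is
\[
\hat J=\frac{G(r)}{(1+z)M(z)}.
\]

Let examples arrive as a Poisson process of rate $1/b$. The arrival time $\Gamma$ of the $\ell$th positive is a Gamma variable with mean and variance $\ell$. Given $\Gamma$, the process $N$ is Poisson with rate $\Gamma$. By conjugacy, $\ell M(z)$ is the conditional mean of $\Gamma$ given $N$ on $[0,z]$. So $M$ is a martingale with mean one and variance at most $1/\ell$. For $B=\sup|M-1|$, the maximal inequalities of Doob and Kolmogorov give
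\[
\E B\le2/\sqrt\ell,\qquad \Pr(B>1/2)\le4/\ell .
\]
We also use two standard facts about $G$. The process $(G(r)-r)/(1-r)$ is a martingale with variance $r/(\ell(1-r))$. The process $G(r)/r-1$ is a reverse martingale with variance at most $1/(\ell r)$.

(a) Every threshold has $1/(1+z)\le\min\{1,J^*/r\}$. Hence
\[
|\hat JM-J|\le A:=\sup_r|G(r)-r|\min\{1,J^*/r\}.
\]
Apply Doob's inequality to the first process for $r\le J^*/2$, and to the second for $r\ge J^*/2$. This gives $\E A\le(2+2\sqrt2)\sqrt{J^*/\ell}$. If $B\le1$, comparing $\hat\tau$ with an optimal threshold gives
\[
J(\hat\tau)\ge\frac{1-B}{1+B}(J^*-A)-A\ge J^*(1-2B)-2A .
\]
The final bound holds trivially if $B>1$. Taking expectations proves (a).

(b) Let $r_0=16/\ell$. With probability at least $1-4/\ell-1/4\ge1/2$, we have $B\le1/2$ and $|G(r)/r-1|\le1/2$ for all $r\ge r_0$. On this event, thresholds with recall at most $r_0$ have at most $24$ true positives. So every eligible threshold has $1/3\le\hat J/J\le3$. The optimal threshold is eligible, and therefore $J(\hat\tau)\ge J^*/9$. \qed
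\end{proof}

We now describe a procedure for $k\ge4$ positives. Let $\ell=\lfloor k/4\rfloor$ and $D=2\cdot10^5$. Every step reads fresh runs, and at most $k$ runs are read in total.
\begin{enumerate}
\item For at most $\ell$ rounds, draw $T_1$ from one run and test it on the next. A round succeeds if the test run is classified without error. Stop at the first success.
\item If the first success is in a round numbered at most $\ell/D$, output the sample maximizer on $\ell$ new runs. If it comes later, output the threshold that succeeded.
\item If no round succeeds, read a run. Let $W$ be a sum of independent standard exponential variables, one for each example in it. From one more run, output $T_2$ with probability $\frac1{60}\min\{1,\sqrt{\ell/(\pi W)}\}$, and $T_1$ otherwise.
\end{enumerate}

\begin{theorem}\label{th:upper}
There are universal constants $c,C>0$ such that, for every monotone classifier and every $k\ge4$, this procedure retains at least
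\[
\max\Big\{\frac12+c\min\{1,\sqrt{kb}\},\ \ 1-\frac{C}{\sqrt{kF^*}}\Big\}.
\]
\end{theorem}
Before the proof, we explain the term $\sqrt{kb}$. Step 3 leans slightly toward predicting more positives, which helps when the optimal threshold is low. When the optimal threshold is high, two other gains pay for this. The tests gain on the order of $kJ^*$. Low thresholds earn about $b$ rather than zero, which gains on the order of $b/J^*$. The sum of these two is at least of order $\sqrt{kb}$.

\begin{proof}
Put $\lambda=\ell J^*$ and $\sigma=\int_0^1(f-\Lambda)\ge0$. Let $v=\E J(\hat\tau)/J^*$. By Lemma~\ref{lem:run}, a round succeeds with probability $J^*\int f\in[J^*/2,J^*]$. So the probability $q$ that some round succeeds satisfies
\[
\min\{1,\lambda\}/3\le1-e^{-\lambda/2}\le q\le\lambda .
\]
The sample maximizer is used except with probability at most $e^{1/2-\lambda/(2D)}$. Lemma~\ref{lem:erm}(a) therefore gives $v\ge1-14/\sqrt\lambda-e^{1/2-\lambda/(2D)}$. Since $\lambda\ge kF^*/14$, the second bound of the theorem follows.

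For the first bound, suppose first that a round succeeds. By Lemma~\ref{lem:run}, whichever round this is, the successful threshold has mean $J/J^*$ equal to $\int f^2/\int f$. If $x$ is uniform on $[0,1]$, so is $\Lambda(x)$. Thus
\[
\int f\big(f-\tfrac58\big)=\int\big(f-\tfrac5{16}\big)^2-\tfrac{25}{256}
\ge\int\big(\Lambda-\tfrac5{16}\big)_+^2-\tfrac{25}{256}
=\tfrac13\big(\tfrac{11}{16}\big)^3-\tfrac{25}{256}>0,
\]
and this mean is at least $5/8$. If $\lambda\ge1400$, the sample maximizer also has mean at least $5/8$. If $\lambda<1400$, the conditional probability of using the maximizer is at most $(\lambda/D)/q\le4200/D<1/25$. In both cases, given a success, the output has mean at least $3/5$.

Now consider step 3, and let $g$ be its probability of choosing $T_2$. The variable $W$ is exponential with rate $b$. Hence $\E W^{-1/2}=\sqrt{\pi b}$ and $\Pr(W\le1/b)=1-1/e$. With $\mu=\min\{1,\sqrt{\ell b}\}$, these facts give
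\[
\mu/170\le g\le\mu/60 .
\]
The mean of $J/J^*$ is $1/2+\sigma$ for $T_1$, and at least $\int2x\Lambda(x)\,dx=(1+w)/3$ for $T_2$. Altogether,
\begin{equation}\label{eq:gain}
v-\frac12\ge\frac q{10}+(1-q)(1-g)\sigma+(1-q)\,g\,\frac{2w-1}{6}.
\end{equation}

We claim that the right side is at least $g/12$. This is immediate if $w\ge3/4$. Let $w<3/4$. The last term is at least $-g/6$, so it suffices to show that the first two terms sum to at least $\mu/240\ge g/4$. If $\lambda\ge1/8$, then already $q/10\ge1/240$.

If $\lambda<1/8$, then $b\le J^*<1/8$, and the interval $[w,1-b]$ has length at least $1/8$. On this interval $f-\Lambda$ is concave and nonnegative. Its value at $1-b$ is $b/J^*-b/(1-w)\ge b/(2J^*)$. Hence $\sigma\ge b/(32J^*)$. Also $(1-q)(1-g)\ge2/3$. The first two terms of (\ref{eq:gain}) then sum to at least
\[
\frac{\ell J^*}{30}+\frac{b}{48J^*}\ge\frac{\sqrt{\ell b}}{19}.
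\]
This proves the claim. As $\ell\ge k/7$, the first bound follows. \qed
\end{proof}

\subsection{Limits for Every Procedure}

In the constructions below, the score is $1-U$, where the \emph{rank} $U$ is uniform on $[0,1]$. A distribution is specified by $\eta(u)=\Pr(Y=1\mid U=u)$. A threshold is a cutoff $u$, with
\[
F(u)=\frac{2\int_0^u\eta}{b+u}.
\]
Suppose that a procedure reads at most $n$ examples in expectation under $P$. Then the total variation distance between its outputs under $P$ and under $Q$ is at most
\begin{equation}\label{eq:tv}
\min\Big\{n\int|\eta_P-\eta_Q|,\ \sqrt{n\,\mathrm{KL}(P\|Q)/2}\Big\},
\end{equation}
where the divergence is for one example. The first bound comes from coupling the two sequences of examples. The second combines Wald's identity with Pinsker's inequality.

\begin{theorem}\label{th:lower}
Let $b\le\varphi\le1/16$ and $n\ge1/b$. For every procedure that uses $n$ examples, there is a monotone classifier with base rate $b$ and $J^*\ge\varphi$ on which it retains at most
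\[
1-\frac{1}{2+32\sqrt{nb\varphi}} .
\]
\end{theorem}
\begin{proof}
First let $\varphi=b$. Put
\[
t=b\sqrt n\ge\sqrt b,\qquad K=1+\frac1{6t},\qquad a=\frac{b}{2K(1+b)-1}\le\frac bK .
\]
Note that $K\sqrt b\le1/4+1/6<1/2$. On $[0,a]$, let $\eta=2b$ under $P_-$ and $\eta=2K^2b\le1/2$ under $P_+$. On $(a,1]$, let $\eta$ be the constant that makes the base rate $b$. The positive mass in $[0,a]$ is at most $2Kb^2\le b/4$, so this constant lies in $[3b/4,b]$. Both classifiers are monotone.

Under both distributions, $F(1)=F_0:=2b/(1+b)$. The choice of $a$ gives $F_-(a)=F_0/K$ and $F_+(a)=KF_0$. On $[a,1]$, both $F_-$ and $F_+$ are affine functions of $1/(b+u)$. Hence
\[
F_\pm(u)=(1-\theta)F_\pm(a)+\theta F_0
\]
with the same $\theta=\theta(u)\in[0,1]$. For $u<a$ we have $F_\pm(u)\le F_\pm(a)$, and we set $\theta=0$. Since $1-1/K=1/(1+6t)$, the fraction lost is at least $(1-\theta)/(1+6t)$ under $P_-$, and at least $\theta/(1+6t)$ under $P_+$. Let $\delta$ be the total variation distance between the outputs. One of the two expected losses is then at least $(1-\delta)/(2+12t)$.

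On $[0,a]$ the two values of $\eta$ differ by $\Delta\le4bK(K-1)$. So $\int|\eta_+-\eta_-|=2a\Delta\le8b^2(K-1)$. The divergence between Bernoulli distributions with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Therefore
\[
\mathrm{KL}(P_-\|P_+)\le\frac{a\Delta^2}{K^2b}+\frac{(a\Delta)^2}{(15/16)^2(3b/4)}
\le18b^2(K-1)^2=\frac1{2n}.
\]
By (\ref{eq:tv}), $\delta\le\min\{2t,1/2\}$. For $t\le1/4$ we have $(2+12t)/(1-2t)\le2+32t$. For $t\ge1/4$ we have $4+24t\le2+32t$. This proves the case $\varphi=b$.

For general $\varphi$, place the construction with base rate $\varphi$ on the top fraction $b/\varphi$ of the ranks, and make all other examples negative. Inside the top fraction the F1 scores are unchanged. Cutoffs beyond it are no better than its endpoint, and we give them $\theta=1$. Both distances for one example are multiplied by $b/\varphi$. The argument therefore applies with $n$ replaced by $nb/\varphi\ge1/\varphi$, that is, with $t=\sqrt{nb\varphi}$. \qed
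\end{proof}

\begin{corollary}\label{cor:main}
There is a universal $c'>0$ such that, for all $b\le1/16$ and $n\ge4/b$,
\[
1-\frac1{2+c'\,b\sqrt n}\ \le\ \rho(n,b)\ \le\ 1-\frac1{2+32\,b\sqrt n}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:lower} with $\varphi=b$. For the lower bound, apply Theorem~\ref{th:upper} with $k=\lfloor nb\rfloor$ and use $F^*\ge b$. After adjusting constants, $\rho\ge\max\{1/2+c\min\{1,t\},\,1-C/t\}$, where $t=b\sqrt n$. For $t\ge4C$, the second term suffices if $c'\le1/(2C)$. For $t\le4C$, the first term suffices for small $c'$, because $1-1/(2+c't)\le1/2+c't/4$. \qed
\end{proof}

Thus, for $1/2\le\alpha<1$, the smallest $n\ge4/b$ that secures a fraction $\alpha$ has order
\[
\frac1b+\Big(\frac{2\alpha-1}{1-\alpha}\Big)^2\frac1{b^2}.
\]
The barrier is not confined to nearly uninformative classifiers. By Theorem~\ref{th:lower}, one half remains asymptotically optimal under a promise that $J^*\ge\varphi$, as long as $nb\varphi\to0$.

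When the base rate is unknown, the $1/b$ examples used in Theorem~\ref{th:half} are also needed, up to a constant factor.

\begin{proposition}
Suppose that a procedure retains one half for all monotone classifiers at all base rates. Then for each $b$ there is a monotone classifier of base rate $b$ on which it reads at least $1/(4b)$ examples in expectation.
\end{proposition}
\begin{proof}
For $\beta\in\{b,\varepsilon b,\varepsilon^2b\}$, let the positives be the examples of rank at most $\beta$. Then $F^*=1$ and $F(u)=2\min\{u,\beta\}/(u+\beta)$. Give the procedure the same ranks and random choices in all three cases, and let $n$ be its expected sample size when $\beta=b$. Except with probability at most $nb$, it sees no rank below $b$ and outputs the same cutoff $u$ three times. At least two values of $\beta$ differ from $u$ by a factor of at least $\varepsilon^{-1/2}$, so the three scores then sum to at most $1+4\sqrt\varepsilon$. Hence $3/2\le1+4\sqrt\varepsilon+2nb$. Let $\varepsilon\to0$. \qed
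\end{proof}

\subsection{Classifiers That Are Not Monotone}

For large $b\sqrt n$, Lemma~\ref{lem:erm}(a) and Theorem~\ref{th:lower} show that the fraction lost has order $1/(b\sqrt n)$ with or without monotonicity. For small $b\sqrt n$, dropping monotonicity costs a logarithm.

\begin{theorem}\label{th:any}
As $nb^2\to0$ with $n\ge2/b$,
\[
\rho_{\rm any}(n,b)=\frac{1+o(1)}{\ln(1/(nb^2))}.
\]
\end{theorem}
\begin{proof}
Put $t=b\sqrt n$ and $L=\ln(1/t^2)$. Note that $b\le t^2\to0$.

We first give a procedure. Let $k=\lfloor nb\rfloor$, so that $t^2/2\le kb\le t^2$. Read one run, of length $N_0$, and set $h=\max\{e,N_0/k\}$ and $p_0=\lceil h\ln h\rceil$. Let $H=\sum_{p\le p_0}1/p$. With probability $(\ln h)^{-1/2}$, output the maximizer of Lemma~\ref{lem:erm}(b) on $k-1$ new runs, or any threshold if none is eligible. Otherwise choose $p\le p_0$ with probability $1/(pH)$, and output $T_p$ from a new run.

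The law of $bN_0$ depends only on $b$ and tends to the standard exponential law. So $\ln h/L\to1$, $H/L\to1$ and $p_0kb\to\infty$ in probability, uniformly over classifiers.

Suppose that $1/(1-w)=1+z^*\le128/(kb)$. The densities $px^{p-1}$ mix to $(1-x^{p_0})/((1-x)H)$. By Lemmas~\ref{lem:run} and~\ref{lem:tent}, the second branch retains at least
\[
\frac1H\int_w^1\frac{1-x^{p_0}}{1-w}\,dx\ge\frac1H\Big(1-\frac{128}{p_0kb}\Big).
\]
The procedure therefore retains at least $(1-o(1))/L$. If instead $1+z^*>128/(kb)$, then $R(z^*)=J^*(1+z^*)>128/k$, so $(k-1)R(z^*)\ge64$. By Lemma~\ref{lem:erm}(b), the first branch alone contributes at least $(1-o(1))L^{-1/2}/18$, which eventually exceeds $1/L$.

For the converse, let $P_0$ have $\eta\equiv b$. Put $K=L^2$ and $X=1/(t^2L^4)$, and note that $Kb\to0$. For $\xi\in[1,X]$ let $r=Kb\xi\le L^{-2}$. Define $P_\xi$ by setting $\eta=1$ on $[b\xi-br,\,b\xi]$, and elsewhere setting $\eta$ to the constant that makes the base rate $b$. This constant is at most $b$. By (\ref{eq:tv}), the outputs under $P_0$ and $P_\xi$ are within total variation distance $2nbr\le2/L^2$.

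Under $P_\xi$ we have $F^*\ge2r/(1+\xi)\ge Kb$, while a cutoff $by$ has
\[
F(by)\le2b+\frac{2r}{1+y}\,\mathbf 1[\,y\ge\xi(1-Kb)\,].
\]
The cutoff thus retains at most $2/K+\frac{1+\xi}{1+y}\mathbf 1[\,\xi\le y/(1-Kb)\,]$. Average over $\xi\in[1,X]$ with density proportional to $1/(1+\xi)$. For every $y$, the result is at most
\[
\frac2K+\frac{1}{(1-Kb)\ln((1+X)/2)}=\frac{1+o(1)}L .
\]
Take the expectation over the output under $P_0$, and add $2/L^2$ for the change to $P_\xi$. For some $\xi$, the procedure retains at most $(1+o(1))/L$. \qed
\end{proof}

\section{Multilabel Setting}\label{sec:multi}

Suppose that each of $m$ labels has a monotone classifier. Labels may depend on each other arbitrarily, and scores need not be comparable across labels.

For macro F1, apply Theorem~\ref{th:half} to each label on the same sequence of examples. By linearity of expectation, one positive per label retains half of the optimal macro F1. Taking $m$ identical copies of the label in Theorem~\ref{th:lower} shows that one half cannot be improved as $nb^2\to0$.

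Micro F1 behaves differently, because the false positives of all labels share one denominator.

\begin{theorem}\label{th:micro}
Let $\bar b$ be the mean of the $m$ base rates. There is a procedure, not depending on the base rates, that uses $1/\bar b$ examples and retains at least $1/(m+1)$ of the optimal micro F1. Conversely, fix $m$, let all base rates equal $b$, and let $nb^2\to0$ with $n\ge1/b$. Then no procedure that uses $n$ fully labeled examples guarantees more than $1/(m+1)+o(1)$.
\end{theorem}
\begin{proof}
For each example, inspect one label chosen uniformly at random, and stop at the first positive. This takes $1/\bar b$ examples in expectation. For each label, put the threshold at the highest score of its inspected negatives, or at $-\infty$ if there are none.

Measure depth for label $j$ by $z_j=fp_j/(m\bar b)$. Let $R_j(z_j)$ be the corresponding value of $tp_j/(m\bar b)$, extended as a constant beyond the largest depth. Each $R_j$ is nonnegative, nondecreasing and concave. The micro Jaccard index is $\sum_jR_j(z_j)/(1+\sum_jz_j)$, and (\ref{eq:FJ}) still holds.

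Let examples arrive as a Poisson process of rate $1/\bar b$. Inspected positives arrive at rate one. The inspected negatives of the different labels form independent processes, each with unit intensity in time and depth. Extend these processes to all depths by adding fictitious negatives. Selecting a fictitious negative means predicting all positive, which gives the stated true positives and fewer false positives. So we may take $z_j=E_j/E_0$, where $E_0,\dots,E_m$ are independent standard exponential variables.

Let $z_1^*,\dots,z_m^*$ be optimal depths and put $z_0^*=1$. Reading division by zero as $\infty$, concavity gives $R_j(z_j)\ge\min\{1,z_j/z_j^*\}R_j(z_j^*)$. Hence
\[
\frac J{J^*}\ge\frac{V}{E_0+\dots+E_m},\qquad
V=\Big(\sum_{j=0}^mz_j^*\Big)\min_{0\le j\le m}\frac{E_j}{z_j^*}.
\]
The variable $V$ is standard exponential. The ratio $V/\sum_jE_j$ is unchanged when all $E_j$ are scaled together, so it is independent of $\sum_jE_j$. Its mean is therefore $\E V/(m+1)=1/(m+1)$.

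For the converse, put $t=b\sqrt n$ and $K=t^{-1/2}$, so that $K\to\infty$ and $K^2b\le t\to0$. Let the $m$ pairs of rank and label be independent. Under $P$, every label has $\eta\equiv b$. Define $m+1$ alternatives that each change one label. Under $Q_0$, label 1 has $\eta=1$ on $[0,Kb^2]$. Under $Q_j$ for $j\ge1$, label $j$ has $\eta=Kb$ on $[0,Kb]$. On the remaining ranks, $\eta$ is the constant that preserves the base rate. All these classifiers are monotone. By (\ref{eq:tv}), the output under each $Q_j$ is within total variation distance $2nK^2b^2=2t$ of the output under $P$.

For cutoffs $u_1,\dots,u_m$, put $u_0=mb$ and $x_j=u_j/\sum_{i=0}^mu_i$. Micro F1 satisfies
\begin{align*}
F&\le2b+2Kb\,x_0/m, & F^*&\ge2Kb/(m+Kb) &&\text{under }Q_0,\\
F&\le2b+2Kb\,x_j, & F^*&\ge2K^2b/(m+K) &&\text{under }Q_j,\ j\ge1.
\end{align*}
So for $0\le j\le m$, the fraction retained under $Q_j$ is at most $\E_Px_j+o(1)$. The $x_j$ sum to one, so one of these expectations is at most $1/(m+1)$. \qed
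\end{proof}

When probabilities are known, it is macro F1 that produces pathological predictions for rare labels \cite{lipton}. When separate thresholds must be tuned from few positives, micro F1 is the harder of the two to approximate.

\section{The Winner's Curse of the Sample Maximizer}

We now compare these guarantees with the usual practice. A sample maximizer always classifies at least one sampled positive correctly, since its F1 on the sample would otherwise be zero. This property alone can make it lose almost everything.

\begin{theorem}\label{th:curse}
Let $b\le1/16$ and $n=k/b$. There is a monotone classifier of base rate $b$ with the following property. Every procedure that reads $k$ runs, and always classifies at least one of the $k$ positives correctly, retains at most $6b\sqrt n$.
\end{theorem}
\begin{proof}
Put $t=b\sqrt n=\sqrt{kb}$. We may assume that $t\le1$. Let a fraction $r\ge b$ of the positives score above all other examples. Let the other positives have the same score distribution as the negatives. With $z_0=(1-b)/b$ we have $R(z)=r+(1-r)z/z_0$. Hence $J^*=r$, and a threshold of depth $z$ has $J\le r/(1+z)+b$.

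The sample contains a positive from the top group with probability at most $kr$. Otherwise the chosen threshold has depth at least $Z$, the minimum of $k$ independent uniform variables on $[0,z_0]$. For every $y>0$ we have $\E[1/(1+Z)]\le ky/z_0+1/y$. Optimizing over $y$ and using (\ref{eq:FJ}), the fraction retained is at most
\begin{equation}\label{eq:curse}
(1+r)\Big(kr+\frac br+\frac{2t}{\sqrt{1-b}}\Big).
\end{equation}
Take $r=b/t\in[b,1/4]$. Then $kr=b/r=t$, and (\ref{eq:curse}) is less than $6t$. \qed
\end{proof}

The classifier in this proof describes a label for which a keyword identifies some of the positives and nothing identifies the rest. For example, let $b=10^{-4}$, let the keyword cover $5\%$ of the positives, and tune on three runs, which is about $30{,}000$ examples. By (\ref{eq:curse}), the sample maximizer retains less than $20\%$ of the optimal F1. The rule of Theorem~\ref{th:half} retains at least $50\%$ from a third of the data.

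\section{Discussion}

We have determined how much F1 can be retained when a threshold for a rare label is tuned on random labeled examples. For monotone classifiers, one positive secures half of the optimum, and any larger fixed fraction requires on the order of $1/b^2$ examples. The scale observed in \cite{lipton} is therefore a limit on every procedure. The collapse of the sample maximizer below that scale can be avoided, and even for arbitrary scores it can be replaced by a logarithmic loss.

The guarantees concern population F1, in expectation over the sample. We have not optimized the constants in Theorem~\ref{th:upper}, whose procedure is designed for the proof. The rule of Theorem~\ref{th:half} has no constants to set. The exact limit of $\rho(n,b)$ as $b\to0$ with $b\sqrt n$ fixed remains open.

\end{document}
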